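# One Graph, Many Subgraphs: Sharp Worst-Case Exponents for Sampling Subgraph Masses

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagine calibrating a fraud detector by drawing $N$ random groups of $k$ users from a network of $n$ users, and counting the links in each group. The groups overlap. Can these counts, or *masses*, still be treated as independent draws from the model behind the network? The consistency proof of TellTail rests on this step, and covers only samples so small that no two groups meet.

We determine how far the step extends for unweighted graphs. Error is measured in total variation, in the worst case over graphon models, which may depend on $n$ and $k$. For growing $k\le n/2$, we show that:

(a) the masses are asymptotically i.i.d. up to $N\approx\max\{n/k^{5/4},\sqrt{n/k}\}$, and no further, ignoring factors of $k^{o(1)}$;

(b) the minimax error for estimating the whole mass distribution from one graph is $\min\{1,k^{3/4}/\sqrt n\}$, up to the same factors, so the limit on subgraph size is $k=n^{2/3+o(1)}$.

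We also show that with unbounded edge weights, the original disjointness argument is optimal.

## Introduction

How much does one graph reveal about the masses of its model's subgraphs? Hooi et al. (2020) score a subgraph by comparing its mass with the masses of $N$ random subsets of the same size $k$. Their consistency theorem has two steps. First, the subsets are disjoint with high probability, so their masses form an i.i.d. sample. Second, a result of Smith (1987) for i.i.d. samples applies to the fitted tail.

The first step needs $Nk=o(\sqrt n)$, and the theorem is stated for fixed $k$. Their empirical mass distributions, however, use $k=\lfloor\sqrt n\rfloor$. At that size, even two subsets intersect with constant probability. But a mass is a coarse summary, and it may hide the overlap. We ask how much overlap it hides.

The answer comes from rare hubs. Suppose that about one node in $k$ is a hub, linked to a constant fraction of the graph. A subset containing one hub reveals the hub's degree into the subset, which has range $k$ and noise $\sqrt k$. So masses can tell apart about $\sqrt k$ kinds of hub. The graph holds only about $n/k$ hubs, which is too few to represent all these kinds once $k>n^{2/3}$. Our main technical result is that no model, however structured, is worse than this by more than a factor of $k^{o(1)}$.

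Our contributions are:

- **Lower bounds:** We construct hub models in which sampled masses are visibly dependent, and in which no estimator recovers the mass distribution in total variation.
- **Matching guarantees:** We prove upper bounds with the same exponents for all unweighted graphon models. At $k=\lfloor\sqrt n\rfloor$, the worst-case limit is $N=n^{3/8+o(1)}$ samples.
- **Role of weights:** With unbounded integer weights, the scale $Nk\approx\sqrt n$ cannot be improved.

## Related Work

**Subsampling.** Subsampling estimates distribution functions consistently when $k=o(n)$, under mild conditions (Politis and Romano 1994). Network versions are due to (Bhattacharyya and Bickel 2015) and (Lunde and Sarkar 2023). These results do not control total variation. Summing the variance bound of (Hoeffding 1948) over the $O(k^{3/2})$ likely values of the mass does control it, but only for $k=o(n^{2/5})$.

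**Approximate independence.** Finite de Finetti theorems compare exchangeable sequences with mixtures of i.i.d. ones (Stam 1978; Diaconis and Freedman 1980; Johnson, Gavalakis, and Kontoyiannis 2024). We borrow the mutual information chain rule argument used in this literature (Berta, Gavalakis, and Kontoyiannis 2023). On its own, it gives the third row of Table 1. A recent preprint (arXiv:2612.49079) bounds the total variation distance from independence for subsamples of network-dependent outcomes. Our observations are instead masses of overlapping subgraphs of growing size.

**Edge statistics.** The distribution of subgraph mass also appears in combinatorics. (Alon et al. 2020) bound its point probabilities, and (Cooley, Kang, and Pikhurko 2022) study whether these distributions determine the model. We know of no earlier minimax rate for estimating it in total variation.

| Argument | Masses nearly i.i.d. for | Distribution estimable for |
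|---|---|---|
| Disjointness (Hooi et al. 2020) | $N\ll\sqrt n/k$ | |
| Hoeffding's variance bound | | $k\ll n^{2/5}$ |
| Entropy chain rule | $N\ll\sqrt{n/(k\log k)}$ | |
| **This paper (optimal exponents)** | $N\le k^{-o(1)}\max\{n/k^{5/4},\sqrt{n/k}\}$ | $k\le n^{2/3-o(1)}$ |

Table 1: Total variation guarantees that hold for all unweighted graphon models.

## Problem Definition

A *model* $\mathcal G$ is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To draw a graph $G$ on $[n]$, give the nodes i.i.d. uniform *types* $X_1,\dots,X_n$, and join $i$ and $j$ independently with probability $W(X_i,X_j)$. Disjoint subsets of equal size then have i.i.d. masses, which is the property that Hooi et al. use. We let $W$ depend on $n$, $k$ and $N$, so sparse graphs are included.

Let $e(S)$ be the number of edges inside $S$. Let $F$ be the distribution of $e([k])$, and write $F(y)$ for the probability of the value $y$. Let $F_G$ be the distribution of $e(S)$ given $G$, for a uniformly random $k$-subset $S$.

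Draw $N$ such subsets $S_1,\dots,S_N$ independently, and set $m_j=e(S_j)$. Let $P_N$ be the distribution of $(m_1,\dots,m_N)$ over the randomness of both the graph and the subsets.

**Problem 1 (Estimation).** How well can $F$ be estimated from all of $G$? That is, determine
$$R(n,k)=\inf_{\hat F}\sup_{\mathcal G}\ \mathbb E\,\mathrm{TV}(\hat F(G),F).$$

**Problem 2 (Sampling).** How close are the sampled masses to i.i.d. draws from $F$? That is, determine
$$D(n,k,N)=\sup_{\mathcal G}\ \mathrm{TV}(P_N,F^{\otimes N}).$$

Throughout, $2\le k\le n/2$, $N\ge2$ and $M=n/k$. Logarithms are natural. The letters $c,C$ denote positive constants, which may change from line to line and depend only on their subscripts. The mass takes at most $k^2$ values, so its entropy satisfies $H(F)\le2\log k$.

## Theoretical Results

**Theorem 1 (Estimation Limit).** *For every $\eta>0$ and every $k$ above an absolute constant,*
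$$c\min\Big\{1,\frac{k^{3/4}}{\sqrt n}\Big\}\ \le\ R(n,k)\ \le\ C_\eta\frac{k^{3/4+\eta}}{\sqrt n}.$$
*The estimator $F_G$ attains the upper bound.*

The histogram of $nk$ sampled masses is within $\sqrt{k/n}$ of $F_G$ in expected total variation. So the upper bound is also attained in polynomial time.

Define:
$$N_1=\frac{n}{k^{5/4}},\qquad N_2=\sqrt{\frac nk\cdot\frac{\log(n/k)}{\log n}}.$$

**Theorem 2 (Sampling Limit).**

*(a) For every $\eta>0$, we have $D(n,k,N)\le\min\{C_\eta k^\eta N/N_1,\ 40N/N_2\}$.*

*(b) If $k\to\infty$ and $N/\max\{N_1,N_2\}\to\infty$, then $D(n,k,N)\to1$.*

For $k=n^{\kappa}$ with $0<\kappa<1$, the critical exponent of $N$ is therefore $1-5\kappa/4$ when $\kappa\le2/3$, and $(1-\kappa)/2$ when $\kappa\ge2/3$. For $k\ge n^{2/3+\eta}$ there is no slack: $D\to0$ if $N/N_2\to0$, and $D\to1$ if $N/N_2\to\infty$. In particular, the threshold for just two masses to be asymptotically independent is $k\asymp n\log\log n/\log n$.

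**Theorem 3 (Unbounded Weights).** *Suppose that edge weights may be arbitrary nonnegative integer functions of the two endpoint types, and let $e(S)$ be the total weight inside $S$. Then $D\to0$ if $Nk/\sqrt n\to0$, and $D\to1$ if $Nk/\sqrt n\to\infty$.*

**Scope.** When $D\to0$, any guarantee that holds with probability $1-o(1)$ for $N$ i.i.d. draws from $F$ also holds for the sampled masses. When $D\to1$, some goodness-of-fit test that is valid for i.i.d. data rejects the true $F$ with probability tending to 1.

Particular estimators can remain consistent beyond these limits. For example, equation (2) below gives the standard fact that one prespecified event of probability $p$ can be estimated with vanishing relative error when $pn/k\to\infty$. Our lower bounds concern the reduction to i.i.d. samples and the estimation of the whole distribution. They do not contradict the fixed-$k$ theorem of Hooi et al.

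## Bounding the Effect of One Node

Call a model *finite* if its types have a distribution $\mu$ on a finite set $\Omega$, and $W$ takes only the values 0 and 1. For fixed $n$, the law of $G$ under any model is a limit of its laws under finite models. Indeed, large graphs drawn from $W$ converge to $W$ almost surely (Lovász and Szegedy 2006), and sampling their nodes with replacement defines finite models.

Both $\mathrm{TV}(P_N,F^{\otimes N})$ and
$$\mathcal I=\mathbb E\,\mathrm{KL}(F_G\,\|\,F)=H(F)-\mathbb E H(F_G)$$
are continuous in the law of $G$. So **in all proofs of upper bounds on these quantities, we assume that the model is finite.**

For $1\le d\le k$, define:
$$\nu_d(y)=\max_{x\in\Omega^d}\Pr\big(e([k])=y\mid (X_1,\dots,X_d)=x\big),\qquad \Lambda_d=\sum_y\nu_d(y).$$
Informally, $\Lambda_1$ counts the kinds of node that a mass can tell apart. Its logarithm is known as maximal leakage (Issa, Wagner, and Kamath 2020).

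The first $d$ nodes add between $0$ and $d(k-1)$ edges to the mass of the other $k-d$ nodes, and that mass is independent of their types. Hence:
$$1\le\Lambda_d\le dk.\tag{1}$$

We need to improve this to about $\sqrt k$ for $d=1$. The difficulty is that a node's degree can be strongly correlated with the mass of the other nodes. The next lemma lets us handle any such correlation.

**Lemma 1 (Coincidences).** *Let $Z_1,\dots,Z_{k-1}$ be i.i.d. points of $\Omega$, and let $B_0,\dots,B_{k-1}\subseteq\Omega$ be any sets. Let $c_j$ be the number of points in $B_j$, and let $T=|\{j:c_j=j\}|$. Then $\mathbb E T^t\le C_tk^{t/2}$ for every integer $t\ge1$.*

*Proof.* Take any partition of $\Omega$ into at most $r$ cells, and let $\mathcal F$ record the cell of every point. We claim that
$$\mathbb E[T\mid\mathcal F]\le9\sqrt{2^rk}.$$

Condition on $\mathcal F$. For each union of cells, count the points that it contains, and let $\Sigma$ be the set of these counts. Then $|\Sigma|\le2^r$.

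Fix $j$. Now $c_j$ is a sum of independent Bernoulli variables whose means $\theta_i$ depend only on the cell of $Z_i$. So $s=|\{i:\theta_i>1/2\}|$ belongs to $\Sigma$. Let $v=\sum_i\theta_i(1-\theta_i)$ be the variance of $c_j$. The mean of $c_j$ differs from $s$ by at most $\sum_i\min\{\theta_i,1-\theta_i\}\le2v$. Suppose that $u=|j-s|\ge1$, and consider two cases:

- **case 1:** $v\le u/4$. Then $j$ is at least $u/2$ away from the mean. By Chebyshev's inequality, $c_j=j$ has probability at most $4v/u^2\le1/u$.
- **case 2:** $v>u/4$. By Fourier inversion, every value of $c_j$ has probability at most $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos z)}dz\le v^{-1/2}\le2/\sqrt u$.

In both cases, and trivially when $u=0$,
$$\Pr(c_j=j\mid\mathcal F)\le3\big(1+\operatorname{dist}(j,\Sigma)\big)^{-1/2}.$$
Order the $k$ values of $j$ by their distance to $\Sigma$. The $i$th has $1+\operatorname{dist}(j,\Sigma)\ge i/2^{r+1}$. Summing, and using $\sum_{i\le k}i^{-1/2}\le2\sqrt k$, proves the claim.

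Now write
$$\mathbb E T^t=\sum_{j_1,\dots,j_{t-1}}\mathbb E\big[\mathbf 1\{c_{j_1}=j_1,\dots,c_{j_{t-1}}=j_{t-1}\}\,T\big].$$
In each term, use the partition generated by $B_{j_1},\dots,B_{j_{t-1}}$. It has at most $2^{t-1}$ cells, and the indicator is determined by $\mathcal F$. The claim gives $\mathbb E T^t\le C_t\sqrt k\,\mathbb E T^{t-1}$, and the lemma follows by induction. ∎

**Lemma 2 (One Node).** *For every $\eta>0$, we have $\Lambda_1\le C_\eta k^{1/2+\eta}$.*

*Proof.* For each $y$, let $x_y$ be a type attaining $\nu_1(y)$. Let $d_y$ count the nodes $i\in\{2,\dots,k\}$ with $W(x_y,X_i)=1$, and let $Y=e(\{2,\dots,k\})$. For $0\le a\le\binom{k-1}2$, set
$$T_a=|\{j\in\{0,\dots,k-1\}:d_{a+j}=j\}|.$$
Lemma 1 applies to each $T_a$. Hence:
$$\Lambda_1=\sum_y\Pr(Y+d_y=y)=\mathbb E\,T_Y\le\mathbb E\max_aT_a\le\Big(\sum_a\mathbb E T_a^t\Big)^{1/t}\le C_tk^{1/2+2/t}.$$
Take $t\ge2/\eta$. ∎

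## Proof of Estimation Limit (Theorem 1)

### Upper Bound

We use the decomposition of (Hoeffding 1948). Let $f$ be a symmetric function of $X_1,\dots,X_k$, and let $\mathbb E_i$ average over $X_i$. Define:
$$h_d=\prod_{i=1}^d(\mathrm{Id}-\mathbb E_i)\ \mathbb E[f\mid X_1,\dots,X_d],\qquad f^{=d}=\sum_{I\subseteq[k],\,|I|=d}h_d(X_I).$$
Then $f=\sum_{d=0}^kf^{=d}$, the terms are orthogonal, and $\|f^{=d}\|_2^2=\binom kd\mathbb E h_d^2$. The average $U$ of $f$ over all $k$-subsets of $[n]$ satisfies
$$\operatorname{Var}U=\sum_{d=1}^k\frac{\binom kd}{\binom nd}\|f^{=d}\|_2^2\le\sum_{d=1}^kM^{-d}\|f^{=d}\|_2^2.\tag{2}$$

We also use Rosenthal's inequality for canonical U-statistics (Giné, Latała, and Zinn 2000, equations (2.2) and (2.18), and Section 2.5). For $q>2$, it states that
$$\mathbb E|f^{=d}|^q\le C_{d,q}\sum_{j=0}^dk^j\,\mathbb E\sigma_j^q,\qquad\text{where }\sigma_j^2=k^{d-j}\,\mathbb E[h_d^2\mid X_1,\dots,X_j].\tag{3}$$

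The next lemma is a form of the level-$d$ inequality for global functions (Keevash et al. 2024). We derive the version that we need from (3).

**Lemma 3 (Level $d$).** *Let $0\le d\le k$ and $0<\eta<1$. Let $f:\Omega^k\to\{0,1\}$ be symmetric with mean $p$, and suppose that $\mathbb E[f\mid X_1,\dots,X_d]\le\nu\le1$ everywhere. Then $\|f^{=d}\|_2^2\le C_{d,\eta}\,p\,\nu^{1-\eta}$.*

*Proof.* We use induction on $d$, with constants depending on $d$ and $\eta$. Note that $p\le\nu$, which settles $d=0$.

For $1\le j\le d$, fix the first $j$ arguments of $f$ at $x\in\Omega^j$. The restricted function has mean at most $\nu$, and it satisfies the hypothesis at order $d-j$. By induction, its kernel $h^x$ of order $d-j$ obeys
$$\binom{k-j}{d-j}\mathbb E(h^x)^2\le C\nu^{2-\eta}.$$
The function $h_d(x,\cdot)$ is a signed sum of $2^j$ averages of such kernels. Also $k^{d-j}\le C\binom{k-j}{d-j}$. So the triangle inequality gives $\sigma_j\le C\tau$, where $\tau=\nu^{1-\eta/2}$.

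Let $V=\|f^{=d}\|_2^2$. For all $j\ge0$, we have $k^j\mathbb E\sigma_j^2=k^d\mathbb E h_d^2\le CV$. Set $q=1+2/\eta$. Hölder's inequality and (3) give:
$$V^q=\big(\mathbb E[f\,f^{=d}]\big)^q\le p^{q-1}\mathbb E|f^{=d}|^q\le Cp^{q-1}\big(V^{q/2}+V\tau^{q-2}\big).$$
If the first term is the larger, then $V\le Cp^{2-2/q}\le Cp\nu^{1-\eta}$. Otherwise, $V\le Cp\tau^{1-\eta/2}\le Cp\nu^{1-\eta}$. ∎

**Lemma 4 (Information Bound).** *For every $\eta>0$ and every model, $\mathcal I\le C_\eta k^{3/2+\eta}/n$.*

*Proof.* We may assume that $\eta<1$. If $k^{3/2}>n$, use $\mathcal I\le H(F)\le2\log k$. So assume that $M\ge\sqrt k$.

Let $f_y=\mathbf 1\{e([k])=y\}$. Its average over all $k$-subsets is $F_G(y)$. The sums below run over the at most $k^2$ values with $F(y)>0$. For $d\le\min\{3,k\}$, Lemma 3 and Hölder's inequality give
$$\sum_y\frac{\|f_y^{=d}\|_2^2}{F(y)}\le C_\eta\sum_y\nu_d(y)^{1-\eta}\le C_\eta k^{2\eta}\Lambda_d.$$
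For the higher levels, we use $\sum_{d\ge4}\|f_y^{=d}\|_2^2\le F(y)$. Since KL divergence is at most $\chi^2$ divergence, (1), (2) and Lemma 2 yield:
$$\mathcal I\le\sum_y\frac{\operatorname{Var}F_G(y)}{F(y)}\le C_\eta k^{3\eta}\Big(\frac{\sqrt k}M+\frac k{M^2}+\frac k{M^3}\Big)+\frac{k^2}{M^4}\le C_\eta k^{3\eta}\frac{\sqrt k}M.$$
Replace $\eta$ by $\eta/3$. ∎

By Pinsker's and Jensen's inequalities, $\mathbb E\,\mathrm{TV}(F_G,F)\le\sqrt{\mathcal I/2}$. This proves the upper bound.

### Lower Bound

In a *hub model*, each node is independently either *ordinary* or a *hub* with a *height* $\theta\in(0,1]$. A hub of height $\theta$ is joined to each ordinary node independently with probability $\theta$. There are no other edges.

Let $k$ be large, let $L\le\sqrt k/4$ be a positive even integer, and set $w=(k-1)/(L+1)$. Define the disjoint *bins*
$$I_\ell=\{y:|y-\ell w|<w/2\},\qquad \ell=1,\dots,L.$$
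The *bin vector* of a distribution lists the probabilities of these bins.

**Lemma 5 (Hub Family).** *Let $0<\delta\le1$. For every estimator $\hat F(G)$, there is a hub model such that the bin vectors $\hat f$ of $\hat F(G)$ and $f$ of $F$ satisfy $\|f\|_\infty\le C/L$ and*
$$\Pr\big(\|\hat f-f\|_1\ge\delta/80\big)\ge1-\frac{2M\delta^2}L-\frac{12}L.$$

*Proof.* We perturb the frequencies of the heights in pairs, as in (Paninski 2008). For $v\in\{\pm1\}^{L/2}$, set
$$q^v_{2a-1}=\frac{1+\delta v_a}L,\qquad q^v_{2a}=\frac{1-\delta v_a}L.$$
In model $v$, a node is a hub of height $\theta_\ell=\ell/(L+1)$ with probability $q_\ell^v/(10k)$. Let $f^v$ be the bin vector of this model's mass distribution.

By the Gilbert–Varshamov bound, there is a set of at least $e^{L/16}$ vectors $v$ with pairwise Hamming distance at least $L/8$. Distinct members $v,v'$ of this set have $\|q^v-q^{v'}\|_1\ge\delta/2$.

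*Separation.* Let $\pi_r$ be the probability that $[k]$ contains exactly $r$ hubs. It does not depend on $v$. We have $\pi_1\ge0.09$ and $\sum_{r\ge2}r\pi_r=0.1-\pi_1\le0.01$.

With no hub, the mass is 0, which lies in no bin. With one hub, of height $\theta_\ell$, the mass is $\mathrm{Bin}(k-1,\theta_\ell)$. By Chebyshev's inequality, it misses $I_\ell$ with probability at most $(L+1)^2/(k-1)\le0.1$. So the bin vector given $r=1$ is $Kq^v$, where $K$ is a nonnegative matrix with column sums at most 1 and diagonal entries at least $0.9$. Such a matrix satisfies $\|Kx\|_1\ge0.8\|x\|_1$ for all $x$.

Given $r\ge2$, the bin vectors under $v$ and $v'$ differ by at most $r\|q^v-q^{v'}\|_1$ in $\ell_1$, since the heights are i.i.d. Hence:
$$\|f^v-f^{v'}\|_1\ge(0.8\cdot0.09-0.01)\,\|q^v-q^{v'}\|_1\ge\delta/40.$$

*Information.* Choose $v$ uniformly from the set. The distribution of one node's type has $\chi^2$ divergence $\delta^2/(10k)$ from the unperturbed distribution. Therefore
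$$I(v;G)\le I(v;X_1,\dots,X_n)\le M\delta^2/10.$$
Whenever $\|\hat f-f^v\|_1<\delta/80$, the nearest bin vector identifies $v$. By Fano's inequality (Tsybakov 2009), identification fails with probability at least
$$1-\frac{M\delta^2/10+\log2}{L/16}.$$
So some $v$ satisfies the stated probability bound.

*Flatness.* Condition on there being $r$ hubs, with $1\le r\le k/2$, and on the heights and edges of all hubs but one. For the mass to lie in a given bin, the last hub's degree must lie in a given interval of length $w$. That degree is $\mathrm{Bin}(k-r,\theta_\ell)$, where each $\ell$ has probability at most $2/L$.

These binomials have means at least $w/2$ apart and standard deviations at most $w$. By Chebyshev's inequality, their probabilities of hitting the interval sum to $O(1)$. Finally, $\Pr(r>k/2)\le1/(5k)$. So every bin has probability $O(1/L)$. ∎

Take $L=2\lfloor\sqrt k/8\rfloor$ and $\delta^2=\min\{1,L/(4M)\}$. For large $k$, the probability in Lemma 5 is at least $1/4$. Since $\mathrm{TV}(\hat F,F)\ge\|\hat f-f\|_1/2$, we get $R(n,k)\ge\delta/640$. This completes the proof of Theorem 1. ∎

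## Proof of Sampling Limit (Theorem 2)

### Guarantee in Terms of $N_1$

We first record a standard fact.

**Lemma 6 (Increments).** *Let $X_1,\dots,X_r$ be i.i.d. on a finite set. Let $Y$ take finitely many values, and suppose that the joint law is invariant under permutations of the $X_i$. Set $\delta_a=I(Y;X_{a+1}\mid X_1,\dots,X_a)$ for $0\le a<r$. Then:*
$$\delta_a\le\frac{H(Y)}{r-a},\qquad I(Y;X_T)\le\frac{|T|}r\,I(Y;X_1,\dots,X_r)\quad\text{for all }T\subseteq[r].$$

*Proof.* We have $\delta_a=H(X_1)-H(X_{a+1}\mid Y,X_1,\dots,X_a)$. This is nondecreasing in $a$, by symmetry and because conditioning reduces entropy. All the $\delta_a$ sum to $I(Y;X_1,\dots,X_r)\le H(Y)$, and the first $|T|$ of them sum to $I(Y;X_T)$. ∎

Fix $j$, and let $T=S_1\cup\dots\cup S_{j-1}$. The masses $m_{<j}$ are determined by these subsets and by $X_T$. The subsets are independent of $(m_j,X_1,\dots,X_n)$. Moreover, $I(m_j;X_1,\dots,X_n)=\mathcal I$. So Lemma 6 gives $I(m_j;m_{<j})\le(j-1)k\,\mathcal I/n$. By the chain rule and Lemma 4,
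$$\mathrm{KL}(P_N\,\|\,F^{\otimes N})=\sum_jI(m_j;m_{<j})\le\frac{N^2k}{2n}\,\mathcal I\le C_\eta\frac{N^2k^{5/2+\eta}}{n^2}.$$
Pinsker's inequality gives the first bound in (a).

### Guarantee in Terms of $N_2$

To obtain the exact logarithmic factor, we use the squared Hellinger distance $\mathrm{hel}(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. It satisfies $\mathrm{TV}\le\sqrt{2\,\mathrm{hel}}$. The following chain rule is known (Jayram 2009; Foster et al. 2024), and we include a proof for completeness.

**Lemma 7 (Hellinger Chain Rule).** *Let $P$ be the law of finite-valued variables $Z_1,\dots,Z_r$, and let $Q=Q_1\otimes\dots\otimes Q_r$. Let $\epsilon_i=\mathrm{hel}(P(Z_i\in\cdot\mid Z_{<i}),Q_i)$ and $\epsilon=\sum_i\mathbb E_P\,\epsilon_i$. Then $\mathrm{hel}(P,Q)\le10\epsilon$.*

*Proof.* Work under $P$. Let $\xi_0=1$ and $\xi_i=\xi_{i-1}\sqrt{Q_i(Z_i)/P(Z_i\mid Z_{<i})}$. Then $\mathbb E[\xi_i\mid Z_{<i}]=\xi_{i-1}(1-\epsilon_i)$, and $\xi_i^2$ is a supermartingale.

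Let $\tau$ be the first $i$ with $\xi_i>2$, or $r$ if there is none. Then
$$1-\mathbb E\xi_\tau=\mathbb E\sum_{i\le\tau}\xi_{i-1}\epsilon_i\le2\epsilon,\qquad \mathbb E(\xi_\tau-1)^2\le2-2\,\mathbb E\xi_\tau\le4\epsilon.$$
If $\xi_\tau>2$, then $\xi_\tau\le2(\xi_\tau-1)^2$. Otherwise $\xi_\tau=\xi_r$. So $\mathbb E\xi_r\ge\mathbb E\xi_\tau-8\epsilon\ge1-10\epsilon$. Finally, $\mathrm{hel}(P,Q)=1-\mathbb E\xi_r$. ∎

**Lemma 8 (Dilution).** *For $0<\theta\le1$,*
$$\mathrm{hel}\big((1-\theta)\mu+\theta Q,\ \mu\big)\le\frac{\theta}{\log(1+1/\theta)}\,\mathrm{KL}(Q\,\|\,\mu).$$

*Proof.* We may assume that $Q$ has a density $\phi$ with respect to $\mu$. Let $u=|\phi-1|$. Since $\log(1+u)$ is concave and increasing,
$$\big(\sqrt{1+\theta(\phi-1)}-1\big)^2\le\theta u\min\{\theta u,1\}\le\frac{\theta u\log(1+u)}{\log(1+1/\theta)}.$$
Also, $u\log(1+u)\le2(\phi\log\phi-\phi+1)$. For $\phi\ge1$, this is the inequality $\log(1+u)\ge2u/(2+u)$. For $\phi\le1$, the right side is at least $u^2$. Average over $\mu$ and divide by 2. ∎

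If $Nk>n/2$, then $N/N_2\ge1/2$, and there is nothing to prove. So let $s=Nk\le n/2$.

Write $J(U;V)$ for the squared Hellinger distance between the joint law of $(U,V)$ and the product of its marginals. It is symmetric and obeys the data processing inequality. It also equals the expected squared Hellinger distance between the law of $U$ given $V$ and the law of $U$.

Let $m=e(S)$ for a uniform $k$-subset $S$. Given the earlier subsets, $m_{<j}$ depends on at most $s$ types. So, by symmetry, $J(m_j;m_{<j})\le J(m;X_1,\dots,X_s)$. Apply Lemma 7 to the masses, and then to the types conditionally on $m$:
$$\mathrm{hel}(P_N,F^{\otimes N})\le10N\,J(m;X_1,\dots,X_s)\le100N\sum_{i=1}^sJ(X_i;\,m,X_{<i}).\tag{4}$$

Fix $i$, and also reveal $A=S\cap[i-1]$. This can only increase $J$. Condition on $A$, and let $a=|A|$. If $a=k$, then $X_i$ is independent of everything revealed.

Suppose that $a<k$. The law of $(m,X_{<i})$ is the same for every possible value of $S\setminus A$. So the event $i\in S$ is independent of $(m,X_{<i})$, and it has probability
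$$\theta=\frac{k-a}{n-i+1}\le\frac{2(k-a)}n\le\frac2M.$$
The conditional law of $X_i$ is therefore $(1-\theta)\mu+\theta Q$, where $Q$ is its conditional law given also that $i\in S$. The types in $[i-1]\setminus A$ play no role in $Q$. Hence, by Lemma 6,
$$\mathbb E\,\mathrm{KL}(Q\,\|\,\mu)=I\big(e([k]);X_{a+1}\mid X_1,\dots,X_a\big)\le\frac{2\log k}{k-a}.$$

By Lemma 8 and the inequality $1+M/2\ge\sqrt M$, each term of the sum in (4) is at most $8\log k/(n\log M)$. Thus $\mathrm{hel}(P_N,F^{\otimes N})\le800(N/N_2)^2$, which gives the second bound in (a).

### Lower Bound

By passing to subsequences, it suffices to prove (b) in two cases. In each, we give a hub model and a test that distinguishes $P_N$ from $F^{\otimes N}$ with error $o(1)$.

**Case 1: $M\ge k^{1/20}$.** Set $L=2\lfloor\min\{\sqrt k/8,M/2\}\rfloor$, so that $L\to\infty$. Here $n\le M^{21}$, so $N_2\ge\sqrt{M/21}$. Also $N_1=M/k^{1/4}$. The hypothesis therefore gives
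$$\omega:=N\sqrt L/M\to\infty.$$

Apply Lemma 5 to the estimator $F_G$, with $\delta^2=\omega^{-1/2}L/M$. We obtain a hub model with $\|f\|_2\le C/\sqrt L$. With probability $1-o(1)$, the bin vector of $F_G$ is at $\ell_2$ distance at least $\epsilon_0=\delta/(80\sqrt L)$ from $f$.

We detect this difference with a collision test, in the style of (Goldreich and Ron 2000). Let $Z_j\in\{0,1\}^L$ indicate the bin containing $m_j$, if any. Define:
$$T=\binom N2^{-1}\sum_{i<j}\langle Z_i-f,\ Z_j-f\rangle.$$
Suppose that the masses are i.i.d. with bin vector $g$, and let $\epsilon=\|g-f\|_2$. The covariance matrix $\Gamma$ of $Z_j$ satisfies $0\preceq\Gamma\preceq\operatorname{diag}(g)$. Thus $\mathbb E T=\epsilon^2$, and
$$\operatorname{Var}T=\frac4N(g-f)^{\top}\Gamma(g-f)+\binom N2^{-1}\operatorname{tr}\Gamma^2\le\frac{4\|g\|_2\,\epsilon^2}N+\frac{4\|g\|_2^2}{N^2}.$$
If $\epsilon\ge\epsilon_0$, then
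$$\frac{\|g\|_2}{N\epsilon^2}\le\frac{\|f\|_2}{N\epsilon_0^2}+\frac1{N\epsilon_0}\le\frac{C\sqrt L}{N\delta^2}=C\omega^{-1/2}\to0.$$

By Chebyshev's inequality, the event $T>\epsilon_0^2/2$ has probability $1-o(1)$ whenever $\epsilon\ge\epsilon_0$, and probability $o(1)$ when $g=f$. Given $G$, the sampled masses are i.i.d. from $F_G$. So this event distinguishes $P_N$ from $F^{\otimes N}$.

**Case 2: $M<k^{1/20}$.** We use hubs at many scales, so that each digit of the mass carries a separate signature. Since $D$ is nondecreasing in $N$, we may replace $N$ by $\min\{N,\lceil M\rceil\}$, which is at most $2M$. Define:
$$b=\lceil M\log k\rceil^3,\qquad B=b^2,\qquad t=\Big\lfloor\frac{\log k}{3\log B}\Big\rfloor,\qquad\omega=\frac{N^2t}M.$$
For large $k$, we have $1\le t\le\log k$, $B^t\le k^{1/3}$ and $t\ge c\log k/\log(M\log k)$.

We check that $\omega\to\infty$. If $M<\sqrt{\log k}$, then already $t/M\to\infty$. Otherwise, $t\ge c\log n/\log M$. Then either $N$ was unchanged and $\omega\ge c(N/N_2)^2\to\infty$, or $N=\lceil M\rceil$ and $\omega\ge M\to\infty$.

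Set $\lambda=\omega^{-1/2}$. For each *scale* $s\in[t]$ and *label* $\ell\in[b]$, let a node be a hub of height $\ell B^{-s}$ with probability $\lambda/(kb)$. For a $k$-subset $S$, let $\sigma_s(S)$ be the sum of the labels of its hubs of scale $s$.

*The mass reveals every $\sigma_s(S)$.* The expected number of hubs in $S$ is $t\lambda\le\log k$. So $S$ has fewer than $b$ hubs, except with probability at most $(\log k)/b=o(1/M)$. On this event, every $\sigma_s(S)$ is below $B$, and the heights in $S$ sum to at most 1.

Given such types, $e(S)$ has variance at most $k$, and its mean is within $b\le k^{1/6}$ of $k\sum_s\sigma_s(S)B^{-s}$. Since $k/B^t\ge k^{2/3}$, Chebyshev's inequality shows that the nearest integer to $e(S)B^t/k$ is
$$\sum_{s=1}^t\sigma_s(S)B^{t-s},$$
except with probability $O(k^{-1/3})=o(1/M)$. The base-$B$ digits of this integer are the $\sigma_s(S)$. By a union bound, all $N$ masses are decoded correctly with probability $1-o(1)$.

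The test asks whether two of the masses have the same nonzero digit at the same scale.

*Independent masses.* For $a\ge1$, we have $\Pr(\sigma_s(S)=a)\le1/b$, by conditioning on all labels but one. So a match occurs with probability at most $N^2t/b+o(1)=o(1)$.

*Masses from one graph.* Let $U$ be the set of nodes that lie in at least two sampled subsets. Since $2\le N\le2M$ and $M\ge2$,
$$\mathbb E|U|\ge n\binom N2M^{-2}(1-1/M)^{N-2}\ge\frac{ckN^2}M\to\infty.$$
The membership indicators of independent uniform $k$-subsets are negatively associated (Joag-Dev and Proschan 1983). Hence $\operatorname{Var}|U|\le\mathbb E|U|$, and $|U|\ge\mathbb E|U|/2$ with probability $1-o(1)$.

Condition on subsets for which this holds. Each node of $U$ is independently a hub with probability $t\lambda/k$. The expected number of hubs in $U$ is at least $c\lambda\omega\to\infty$, so there is one with probability $1-o(1)$.

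Condition further on the first hub $u\in U$ and on its scale $s$, and choose two sampled subsets $S_i,S_j$ that contain $u$. Every other node is a hub of scale $s$ with conditional probability at most $\lambda/k$. So with probability at least $1-2\lambda$, the node $u$ is the only such hub in $S_i\cup S_j$. In that case $\sigma_s(S_i)=\sigma_s(S_j)\neq0$. Thus the test finds a match with probability $1-o(1)$.

This completes the proof of Theorem 2. ∎

## Proof of Unbounded Weights (Theorem 3)

The subsets are pairwise disjoint with probability at least $1-\binom N2k^2/n$, and on that event their masses are i.i.d. from $F$. This is the argument of Hooi et al., and it proves the first claim.

For the second, give each node an independent uniform label $Z_i\in\{1,\dots,(Nk)^3\}$. Give the edge $ij$ the weight $(k+1)^{Z_i}+(k+1)^{Z_j}$. Then
$$e(S)=(k-1)\sum_{i\in S}(k+1)^{Z_i},$$
which determines the labels in $S$.

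Among $N$ independent masses, two share a label with probability at most $1/(Nk)\to0$. Within one graph, two masses share a label unless all the subsets are disjoint. That event has probability at most $\exp\big(-\binom N2k^2/n\big)\to0$. ∎

## Conclusion

We have found the worst-case limits, in total variation, of the sampling step behind the consistency of TellTail. For unweighted graphon models, up to factors of $k^{o(1)}$:

- **Sampling:** Masses can be treated as i.i.d. until $N$ reaches $\max\{n/k^{5/4},\sqrt{n/k}\}$, long after the subsets begin to overlap.
- **Estimation:** One graph determines the whole mass distribution until $k$ reaches $n^{2/3}$.

Two questions remain open. We do not know whether the factors $k^\eta$ can be removed. Also, our hard models vary with $n$ and $k$, so the thresholds for a single fixed graphon may be larger.
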